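# Uniform Sampling Is Instance-Optimal for k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sampling algorithm for k-Median that is essentially the best possible on every individual data set. Suppose that some algorithm reaches cost $T$ by inspecting $m$ points, even one designed with full knowledge of the data set up to the order of its points. Then our algorithm reaches cost $(1+\epsilon)T$ with probability $1-\delta$ by inspecting $O(m\epsilon^{-2}\log(1/\delta))$ points. Nothing is assumed about cluster sizes, diameter or dimension. The overhead does not depend on $k$, $m$ or the size $n$ of the data set, and it is optimal. An $\alpha$-approximation subroutine gives cost $(\alpha+\epsilon)T$, and the method extends to k-Means. We also show that simply clustering one uniform sample is instance-optimal up to constant factors. As an application, a constant-factor approximation on unweighted graphs takes $\Theta(\sqrt{nk})$ inspected vertices.

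**Keywords:** clustering, sampling, sublinear, instance optimality

## 1. Introduction

When a data set is too large to read, the usual remedy is to cluster a random sample of it. Worst-case theory offers little support for this practice, since a few distant points can dominate the cost and a small sample will miss them. Positive results therefore assume something about the data. Someone who holds one particular data set has a different question: could any other method, reading about as many points, have done better on this input? We show that, for a suitable way of using the sample, the answer is always no.

*The k-Median problem.* The input is a list $N$ of $n$ points in a metric space. We must choose at most $k$ of them as medians so as to minimize the average distance from a point to its nearest median. More generally, distances may be raised to a fixed power $z\ge1$. The case $z=2$ is k-Means with centers chosen from the data. In the worst case, a constant-factor approximation needs $\Omega(nk)$ distance queries (Mettu & Plaxton, 2002).

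*Running in sublinear time.* Mishra, Oblinger, and Pitt (2001), Czumaj and Sohler (2007), and Ben-David (2007) analyzed uniform sampling with an additive error that scales with the diameter. Meyerson, O'Callaghan, and Plotkin (2004) obtained a purely multiplicative guarantee in time independent of $n$. If every optimal cluster has at least $\beta n/k$ points, their algorithm achieves a ratio close to 9 from $\tilde O(k/\beta)$ samples. They also gave examples on which small clusters defeat sampling.

Later multiplicative guarantees for $k\ge2$ retain this assumption. Huang, Jiang, and Lou (2023) achieve ratio $1+\epsilon$ from $\tilde O(k^2/(\beta\epsilon^3))$ samples in Euclidean space. In general metrics, their sample size also grows with the size of the space. Carmel and Krauthgamer (2026b) treat k-Means in Hilbert space when the clusters are both large and well separated.

These conditions are sufficient, but a given data set may violate them and still be easy. Small clusters can be cheap to miss, for instance. The results also do not say whether sampling is the best approach on a given input.

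*Instance optimality.* An algorithm is instance-optimal if it competes with every other algorithm on every input (Fagin, Lotem, & Naor, 2003). We let the competitor know the input up to a permutation, in the spirit of Afshani, Barbay, and Chan (2017) and Valiant and Valiant (2016). It need not work on any other input. In particular, it may know the exact cost of every solution, which our algorithm cannot even estimate. We are not aware of an earlier guarantee of this kind for sublinear clustering.

*Overview.* Section 2 sets up the model, and Section 3 summarizes the results. Section 4 presents the main algorithm. Section 5 analyzes the simpler method of clustering a single sample. Section 6 applies the results to large clusters and to graphs, and Section 7 gives lower bounds.

## 2. Preliminaries

*The model.* Points of $N$ may be co-located. Let $\mu$ be the uniform distribution on $N$. The cost of a nonempty set $K\subseteq N$ is
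$$f(K)=\mathbf E_{x\sim\mu}\,d(x,K)^z ,$$
and OPT is its minimum over $|K|\le k$.

An algorithm receives the points in uniformly random order and asks for distances between pairs of positions. It *inspects* a point when it first names that position in a query or in its output. Let $\mathrm{BEST}(m)$ be the least $T$ such that some algorithm inspects at most $m$ points and, with probability at least $2/3$, returns at most $k$ medians of cost at most $T$. This algorithm may depend on $N$ and may use unlimited computation.

*Reducing to samples.* A *sample* consists of independent draws from $\mu$, and $S_m$ denotes a sample of size $m$. Let $\tau(m)$ be the least $T$ such that
$$\Pr[\,\exists K\subseteq S_m:\ |K|\le k,\ f(K)\le T\,]\ge 1/2 .$$
The following symmetry argument is standard in property testing (Goldreich & Trevisan, 2003).

**Fact 2.1.** *If $m\le n/2$, then $\tau(12m)\le\mathrm{BEST}(m)$.*

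**Proof:** Everything an algorithm has seen is determined by the points it has inspected. Each newly inspected point is therefore uniform among those that remain. After padding, the inspected points form a uniformly random $m$-subset of $N$, and this subset contains the output.

The first $m$ distinct list entries in a sequence of independent draws have the same distribution. Collecting them takes at most $2m$ draws in expectation, so it takes more than $12m$ with probability at most $1/6$. Finally, $2/3-1/6=1/2$. □

When $m>n/2$ we can afford to read all of $N$, and our algorithms are understood to do so when competing with $\mathrm{BEST}(m)$. It therefore suffices to compete with $\tau(m)$.

*Moving medians into a sample.* The next observation is well known.

**Fact 2.2.** *For nonempty $K^*,S\subseteq N$ there is a $K\subseteq S$ with $|K|\le|K^*|$ and $d(x,K)\le 2d(x,K^*)+d(x,S)$ for all $x$.*

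**Proof:** Replace each $c\in K^*$ by its nearest point in $S$. If $c$ is nearest to $x$, then $d(x,K)\le d(x,c)+d(c,S)\le2d(x,c)+d(x,S)$. □

*Subroutines.* We use an $\alpha$-approximation algorithm for the problem with given clients and given candidate medians. Exhaustive search has $\alpha=1$. For $z=1$, polynomial time suffices for $\alpha=2+\epsilon$ (Cohen-Addad et al., 2025), and a recent preprint gives $1+2/e+\epsilon$ (OpenAI, 2026). Our proofs use the subroutine as a black box, and they leave room for it to fail with probability $0.01$.

Throughout, $C$ denotes a constant that depends only on $z$ and $\alpha$ and may change from line to line. The same holds for constants hidden by $O(\cdot)$.

*Two inequalities.* A *scale* is a number $D=2^i$ with $i\in\mathbb Z$. Sums over $D$ range over scales. Write $u_K(t)=\mu\{x:d(x,K)>t\}$. Summing a geometric series for each $x$ gives, for every $a>0$,
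$$\sum_D D^z\,u_K(aD)\le 2a^{-z}f(K). \tag{1}$$
For $a,b\ge0$ and $0<\epsilon\le1$,
$$(a+b)^z\le(1+\epsilon)a^z+C\epsilon^{1-z}b^z. \tag{2}$$
This follows from the convexity bound $(a+b)^z\le(1-\theta)^{1-z}a^z+\theta^{1-z}b^z$ with $\theta=\epsilon/(2z)$.

## 3. Our results

Our main algorithm (Theorem 2) inspects $O(m\epsilon^{-(z+1)}\log(1/\delta))$ points. On every data set, with probability at least $1-\delta$, it returns at most $k$ medians with
$$f(K)\le(\alpha+\epsilon)\,\mathrm{BEST}(m).$$
It makes $O(\log(1/\delta))$ subroutine calls on samples, and its remaining running time is polynomial in $m$, $1/\epsilon$ and $\log(1/\delta)$. With exhaustive search the factor is $1+\epsilon$, and the time is exponential in $k$ but independent of $n$. For k-Median, the number of points is then optimal in $m$, $\epsilon$ and $\delta$ simultaneously (Theorem 6).

Our second result (Theorem 3) is that clustering one sample of $O(m)$ points gives cost $O(\mathrm{BEST}(m))$. For k-Median this takes $\tilde O(mk)$ time.

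These results identify the condition that replaces large clusters. Let $\rho(m)$ be the lower median of $f(S_m)$, the cost of using *all* the sampled points as medians. It does not depend on $k$. For $z=1$, Fact 2.2 gives
$$\max\{\mathrm{OPT},\rho(m)\}\le\tau(m)\le2\,\mathrm{OPT}+\rho(m).$$
So, up to constant factors in a budget $m\le n/2$, a data set admits a constant-factor approximation from $m$ points **if and only if** $\rho(m)=O(\mathrm{OPT})$.

With large clusters we obtain the optimal ratio $2+\epsilon$, from $O((k/\beta)\log 2k)$ points for fixed $\epsilon$ (Theorem 4). On every connected unweighted graph we obtain the same ratio from $O(\sqrt{nk})$ vertices, with no assumption on cluster sizes. This many are needed for any constant ratio (Theorems 5 and 7).

The results have three limits. Medians must be data points, for us and for the competitor. The algorithm is given the budget $m$ and does not certify that this budget is enough to approach OPT. For $z>1$, we do not claim that the power of $\epsilon$ is optimal.

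## 4. The k-Median algorithm

The algorithm draws a sample $Q$ of candidates and chooses among the subsets of $Q$ using a second sample. Two things make the analysis difficult. Costs cannot be estimated, because rare distant points may carry most of them. Also, the cost may be concentrated in a region that contains only a few candidates, so an ordinary union bound over subsets is too expensive.

For the first difficulty we estimate differences of costs. This idea goes back to Indyk (1999), and it is central to Huang et al. (2023) and Carmel and Krauthgamer (2026a).

For the second we use chaining, which was applied to coresets by Cohen-Addad et al. (2022). At each scale, we describe a solution by the regions that it abandons. The new ingredient is the weighting of the union bound: a region of mass $w$ receives weight $e^{-4mw}$, which mimics the probability that a random sample misses it. Abandoning heavy regions is then paid for by the cost of the solution. The number of light regions is controlled by the competitor's success, since its own sample would have missed many of them.

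### 4.1. Notation

*Definition 1.* Fix $m$ and a number $T>0$ with $T\ge\tau(m)$. A sample of size $m$ is *good* if $f(S_m)\le T$. This event, denoted $G$, has probability at least $1/2$.

The algorithms do not use $T$, and $f$ takes finitely many values. Bounds proved for all such $T$ therefore hold for $T=\tau(m)$, even when $\tau(m)=0$.

*Definition 2.* $B(x,t)$ is the closed ball of radius $t$ about $x$, and $b(x,t)$ is its mass. Put
$$\phi(t)=\mathbf E_{x\sim\mu}\,e^{-4m\,b(x,t)} .$$

*Definition 3.* Let $A=3000$ and $r=(AmT)^{1/z}$. A point $y$ is *dense* if $b(y,r)>1/(Am)$. The set of dense points is $Y$.

*Definition 4.* For a function $h$ and a sample $X$, $\mu(h)$ is the mean of $h$ over $N$ and $\mu_X(h)$ is its mean over $X$. We write $f^X(K)=\mu_X(d(\cdot,K)^z)$.

### 4.2. What a successful sample reveals

The first lemma will dispose of all scales much larger than $r$.

**Lemma 1.** *(i) $\mu(N\setminus Y)\le4/(Am)$ and $f(Y)\le T$.*

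*(ii) With probability at least $1-e^{-\ell/8}$, a sample of $\ell m$ points has at least $\ell/4$ points in $B(y,2r)$ for all $y\in Y$ simultaneously.*

**Proof:** If $x\notin Y$, then $\Pr[d(x,S_m)\le r]\le 1/A\le1/4$. So with probability at least $1/4$, the sample is good and $d(x,S_m)>r$. Hence
$$T\ge\mathbf E[f(S_m)\mathbf 1_G]\ge r^z\mu(N\setminus Y)/4,$$
which is the first claim. It follows that $\Pr[S_m\not\subseteq Y]\le4/A<1/2$. Some good sample therefore lies in $Y$, and $f(Y)\le T$.

If $d(y,K)>2r$ for a dense $y$, then $f(K)\ge b(y,r)r^z>T$. Thus a good sample meets every ball $B(y,2r)$ with $y\in Y$. Split the $\ell m$ points into $\ell$ blocks of size $m$. By Hoeffding's inequality, at least $\ell/4$ blocks are good, except with probability $e^{-\ell/8}$. □

The next lemma turns success with probability $1/2$ into a bound on an expectation. The scales must be cut off, since the expected cost of a sample can be arbitrarily larger than $T$.

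**Lemma 2.** *For every $\Delta>0$,*
$$\sum_{D\le\Delta}D^z\phi(D/2)\le C\,(T+\Delta^z/m).$$

**Proof:** We show that for every $t>0$,
$$\phi(t)\le2\,\mathbf E[u_{S_m}(t/2)\mid G]+3/m. \tag{3}$$
The lemma follows by summing and applying (1), because $f(S_m)\le T$ on $G$.

Points with $b(x,t)>1/2$ contribute at most $e^{-2m}\le1/m$ to $\phi(t)$. For every other point, let
$$\pi(x)=\Pr[d(x,S_m)>t/2]=(1-b(x,t/2))^m\ge e^{-2m\,b(x,t)} .$$
Call such a point *exceptional* if $\Pr[d(x,S_m)>t/2\mid G]<\pi(x)/2$. Those that are not exceptional contribute at most $2\,\mathbf E[u_{S_m}(t/2)\mid G]$.

Now repeatedly choose a remaining exceptional point $x_i$ with the smallest value $b_i=b(x_i,t)$, and remove all exceptional points in $B(x_i,t)$. The points removed in step $i$ have total mass at most $b_i$, and each has $b(x,t)\ge b_i$. So the exceptional points contribute at most
$$\sum_i b_ie^{-4mb_i}\le\frac1{2em}\sum_ie^{-2mb_i}\le\frac1{2em}\sum_i\pi(x_i).$$

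Let $H$ count the balls $B(x_i,t/2)$ missed by $S_m$, so that $\mathbf EH=\sum_i\pi(x_i)$. These balls are disjoint. Since $(1-p-q)^m\le(1-p)^m(1-q)^m$, the events of missing them are pairwise negatively correlated, and $\mathrm{Var}\,H\le\mathbf EH$.

On the other hand, $\mathbf E[H\mid G]\le\mathbf EH/2$, which gives $\mathrm{Var}\,H\ge\Pr[G](\mathbf EH/2)^2\ge(\mathbf EH)^2/8$. Hence $\mathbf EH\le8$. The exceptional points contribute at most $2/m$, and (3) holds. □

We define regions by a heaviest-ball rule like that of Charikar et al. (2001). They are used only in the analysis.

**Lemma 3.** *For every scale $D$, there is a partition of $N$ into cells $c$, each with a point $a_c$ and a set $U_c$ of mass $w_c\ge\mu(c)$, such that:*

1. *$c\cup U_c\subseteq B(a_c,D)$;*
2. *every point lies in at most two of the sets $U_c$;*
3. *$\sum_c\mu(c)e^{-4mw_c}\le\phi(D/2)$.*

**Proof:** Repeatedly choose a remaining point $a_c$ with the largest value of $b(a_c,D/2)$. Let $c$ consist of the remaining points within distance $D$ of it, and remove them. The balls $B(a_c,D/2)$ are disjoint. Let $U_c$ be the heavier of $c$ and $B(a_c,D/2)$. The first two properties are immediate. The third holds because $w_c\ge b(x,D/2)$ for every $x\in c$. □

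### 4.3. Estimating all subsets at once

**Lemma 4.** *Fix a scale $\Delta$ and $0<\epsilon\le1$. Let $Q$ and $X$ be independent samples of sizes $7m$ and $M\ge m/\epsilon^{z+1}$. With probability at least $0.99$, every nonempty $K\subseteq Q$ with $\max_{s\in Q}d(s,K)\le\Delta$ satisfies*
$$\Big|\big(f^X(K)-f^X(Q)\big)-\big(f(K)-f(Q)\big)\Big|\le C\epsilon\Big(f(K)+f^X(K)+T+\frac{\Delta^z}{m}\Big).$$

**Proof:** Fix $Q$ for now.

*A chain from $K$ to $Q$.* Say that $K$ *abandons* a cell $c$ of scale $D$ if $c$ meets $Q$ and $d(a_c,K)>2D$. Let $Z_D(K)$ be the set of abandoned cells, and let $K_D$ consist of the points of $Q$ outside them. We need three properties.

(a) $K_D$ contains every $s\in Q$ with $d(s,K)\le D$, and every point of $K_D$ is within $3D$ of $K$. Hence $d(x,K)-3D\le d(x,K_D)\le d(x,K)$.

(b) If $d(x,K)\le D/2$, then $d(x,K_D)=d(x,Q)$. Indeed, the point of $Q$ nearest to $x$ is within $2d(x,K)\le D$ of $K$.

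(c) $\sum_{c\in Z_D(K)}w_c\le2u_K(D)$. Indeed, all points of these sets $U_c$ are farther than $D$ from $K$.

By (a), $K_\Delta=Q$ for the sets $K$ in the statement. Since $N$ is finite, $d(\cdot,K_D)=d(\cdot,K)$ for all sufficiently small $D$. Therefore
$$d(x,K)^z-d(x,Q)^z=\sum_{D<\Delta}\big(d(x,K_D)^z-d(x,K_{2D})^z\big). \tag{4}$$
We replace the term of scale $D$ by its truncation
$$h_D(x)=\min\{d(x,K_D),D/\epsilon\}^z-\min\{d(x,K_{2D}),D/\epsilon\}^z .$$

Write $v=d(x,K)$. By (a), both distances lie in $[v-6D,v]$. By (b), they are equal unless $D<2v$. It follows that
$$|h_D(x)|\le L_D:=6z\epsilon^{1-z}D^z,\qquad \sum_D|h_D(x)|\le\sum_{D<2v}6zDv^{z-1}\le24z\,v^z. \tag{5}$$
Truncation changes a term only if $D<\epsilon v$, and then by at most $6zDv^{z-1}$. So it changes (4) by at most $12z\epsilon v^z$. This contributes at most $12z\epsilon(f(K)+f^X(K))$ to the error.

*One scale.* Let $\lambda=\epsilon/L_D$, and let $h$ be any fixed function with $|h|\le L_D$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mu(e^{\lambda h})\le\exp(\lambda\mu(h)+\lambda\epsilon\mu(|h|))$. Applying this to $h$ and to $-h$ gives
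$$\mathbf E_X\exp\Big(\lambda M\big(|\mu_X(h)-\mu(h)|-\epsilon\mu(|h|)\big)\Big)\le2. \tag{6}$$

Let $W_D(K)$ be the sum of $w_c$ over $Z_D(K)$ plus the same sum over $Z_{2D}(K)$. By (c), $W_D(K)\le4u_K(D)$. Define
$$\Gamma_D=\max_K\Big[\lambda M\big(|\mu_X(h_D)-\mu(h_D)|-\epsilon\mu(|h_D|)\big)-4mW_D(K)\Big].$$
Taking $K=Q$ shows that $\Gamma_D\ge0$.

The expression in brackets depends on $K$ only through the pair $(Z_D(K),Z_{2D}(K))$. Let $\Lambda_D$ be the sum of $e^{-4mw_c}$ over the cells of scale $D$ that meet $Q$. Summing (6) over the pairs that occur, we get
$$\mathbf E_X\,e^{\Gamma_D}\le2\prod_c\big(1+e^{-4mw_c}\big)\le2e^{\Lambda_D+\Lambda_{2D}},$$
where the product is over the cells of both scales that meet $Q$. By Jensen's inequality, $\mathbf E_X\Gamma_D\le1+\Lambda_D+\Lambda_{2D}$.

Now average over $Q$. A cell $c$ meets $Q$ with probability at most $7m\mu(c)$, so Lemma 3 gives $\mathbf E\Lambda_D\le7m\phi(D/2)$. As $\phi$ is nonincreasing,
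$$\mathbf E\,\Gamma_D\le1+14m\,\phi(D/2). \tag{7}$$

*Summing the scales.* Our choice of $M$ ensures that $1/(\lambda M)\le6z\epsilon D^z/m$. So every $K$ satisfies
$$|\mu_X(h_D)-\mu(h_D)|\le\epsilon\mu(|h_D|)+6z\epsilon D^z\big(16u_K(D)+\Gamma_D/m\big).$$
By (5) and (1), the sum over $D<\Delta$ is at most $C\epsilon(f(K)+V)$, where $V=\sum_{D<\Delta}D^z\Gamma_D/m$. The variable $V$ is nonnegative and does not depend on $K$. By (7) and Lemma 2, $\mathbf EV\le C(T+\Delta^z/m)$. Markov's inequality completes the proof. □

### 4.4. Generating a candidate solution

Lemma 4 determines costs up to a common offset. An approximation subroutine would magnify a positive offset, so we keep it small by discarding a few points.

Algorithm **Generate**

1. Draw a sample $Q$ of $7m$ points.
2. Draw a sample $X$ of $M=\ell m$ points, where $\ell=\lceil40/\epsilon^{z+1}\rceil$.
3. Form $X'$ by discarding the $j=\lceil1/\epsilon\rceil$ points of $X$ farthest from $Q$.
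4. Run the subroutine with clients $X'$ and candidate medians $Q$, and return its solution $\hat K$.

For the rest of Section 4, let $\Delta$ be the scale in $[3\alpha r,6\alpha r)$, so that $\Delta^z\le CmT$. We assume that $\epsilon$ is below a suitable constant depending on $z$ and $\alpha$.

**Theorem 1.** *With probability at least $0.9$, we have $f(\hat K)\le(\alpha+C\epsilon)T$, $\hat K\subseteq Y$, and $d(y,\hat K)\le\Delta$ for all $y\in Y$.*

**Proof:** Put $\tilde f(K)=\frac1M\sum_{x\in X'}d(x,K)^z$ and $\omega=\tilde f(Q)-f(Q)$. We use six events.

1. $Q$ contains a set $K^\circ$ with $|K^\circ|\le k$ and $f(K^\circ)\le T$. We choose $K^\circ$ as a function of $Q$.
2. $Q\subseteq Y$.
3. $X$ has at least $\ell/4$ points within $2r$ of every dense point.
4. The conclusion of Lemma 4 holds.
5. $f^X(K^\circ)\le100T$.
6. $\omega\le25\epsilon T$.

Event 1 fails with probability at most $2^{-7}$. Events 2, 3 and 4 each fail with probability at most $0.01$, by Lemmas 1 and 4. Given event 1, the same is true of event 5 by Markov's inequality.

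For event 6, fix a $Q$ satisfying event 1. Let $H_t$ count the points of $X$ with $d(x,Q)^z>t$. Then
$$M\tilde f(Q)=\int_0^\infty(H_t-j)_+\,dt,\qquad Mf(Q)=\int_0^\infty\mathbf EH_t\,dt .$$
Moreover,
$$(H_t-j)_+-\mathbf EH_t\le(H_t-\mathbf EH_t-j)_+\le\frac{(H_t-\mathbf EH_t)^2}{4j}.$$
As $H_t$ is binomial, its variance is at most its mean. Hence $\mathbf E\,\omega_+\le f(Q)/(4j)\le\epsilon T/4$, and event 6 fails with probability at most $0.01$.

Assume all six events, and let $K$ be either $K^\circ$ or $\hat K$. Then $\tilde f(K)\le100\alpha T$. Every dense $y$ has at least $\ell/4-j\ge\ell/8$ points of $X'$ within $2r$, so
$$\frac{(d(y,K)-2r)_+^z}{8m}\le100\alpha T .$$
Thus $d(y,K)\le2r+(800\alpha mT)^{1/z}\le\Delta$. With event 2, this proves the last two claims of the theorem and shows that Lemma 4 applies to $K$.

It also gives $d(x,Q)\le d(x,K)\le d(x,Q)+\Delta$ for every $x$. By (2), the discarded points contribute to $f^X(K)-f^X(Q)$ an amount between $0$ and
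$$\epsilon f^X(Q)+Cj\epsilon^{1-z}\Delta^z/M\le C\epsilon T,$$
where we used $f^X(Q)\le f^X(K^\circ)\le100T$. In particular, $f^X(K)\le f^X(Q)+\tilde f(K)+C\epsilon T\le CT$. Lemma 4 now yields
$$|\tilde f(K)-f(K)-\omega|\le C\epsilon\,(f(K)+T).$$
Apply this to both sets, and use $\tilde f(\hat K)\le\alpha\tilde f(K^\circ)$. We obtain
$$f(\hat K)\le\alpha f(K^\circ)+(\alpha-1)\omega+C\epsilon\,(f(\hat K)+T).$$
The cost bound follows from events 1 and 6 after rearranging. □

### 4.5. Combining generation and selection

Following Meyerson et al., we raise the success probability by generating several solutions and selecting one. Their selection step can lose an additional OPT. We avoid that loss by first keeping only solutions that lie close together, using the majority-ball rule of Nemirovski and Yudin (1983). We then hold a median-of-means tournament (Lugosi & Mendelson, 2020).

The distance between two solutions is their Hausdorff distance: the least $t$ such that every point of either set is within $t$ of the other set.

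Algorithm **Generate-and-Select**

1. Run Generate $R$ times independently. Here $R=O(\log(1/\delta))$ is odd and satisfies $(R^2+1)e^{-0.32R}\le\delta$.
2. Find a smallest ball, centered at one of these solutions, that contains more than half of them. Keep the solutions in this ball.
3. Draw fresh samples $X_1,\dots,X_R$, each of size $M$. For kept solutions $K,K'$, let $\hat g(K,K')$ be the median over $i$ of $f^{X_i}(K)-f^{X_i}(K')$.
4. Return a kept $K$ that minimizes $\max_{K'}\hat g(K,K')$.

**Theorem 2.** *Let $\delta\le1/2$. Generate-and-Select inspects $O(m\epsilon^{-(z+1)}\log(1/\delta))$ points. On every data set, with probability at least $1-\delta$, it returns at most $k$ medians of cost at most $(\alpha+C\epsilon)\tau(m)$.*

*Consequently, after rescaling $m$ and $\epsilon$ by constants, it returns medians of cost at most $(\alpha+\epsilon)\,\mathrm{BEST}(m)$.*

**Proof:** By Hoeffding's inequality, more than half of the runs satisfy Theorem 1, except with probability $e^{-0.32R}$. Any two of these successful solutions are within distance $\Delta$. So the ball in Step 2 has radius at most $\Delta$. Since it contains a majority, it contains a successful solution. The cheapest kept solution $K^*$ therefore has $f(K^*)\le(\alpha+C\epsilon)T$.

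Fix kept $K,K'$, and let $g=d(\cdot,K)^z-d(\cdot,K')^z$. The two distances differ by at most $2\Delta$. By (2), $|g|\le\epsilon\,d(\cdot,K)^z+L$, where $L=C\epsilon^{1-z}\Delta^z$.

Let $g_1$ be $g$ clipped to $[-L,L]$. Then $\mu(|g-g_1|)\le\epsilon f(K)$ and $\mu(g_1^2)\le L(f(K)+f(K'))$. Since $L/M\le C\epsilon^2T$,
$$\mathbf E|\mu_{X_i}(g)-\mu(g)|\le2\epsilon f(K)+\sqrt{\mu(g_1^2)/M}\le C\epsilon\,(f(K)+f(K')+T).$$
Each sample has at most ten times this error with probability at least $0.9$. So, except with probability $R^2e^{-0.32R}$, all kept pairs satisfy
$$|\hat g(K,K')-(f(K)-f(K'))|\le C\epsilon\,(f(K)+f(K')+T).$$

As $f(K')\ge f(K^*)$ and $\epsilon$ is small, this gives $\hat g(K^*,K')\le C\epsilon T$ for every kept $K'$. The returned solution $K$ therefore has $\hat g(K,K^*)\le C\epsilon T$. Applying the last display to the pair $K,K^*$ gives $f(K)\le f(K^*)+C\epsilon T$. The final claim follows from Fact 2.1. □

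The constraint $|K|\le k$ was used only to make $K^\circ$ a legal solution for the subroutine. Theorem 2 thus holds for any constraint on the median set that can be checked from the inspected points, such as a knapsack or matroid constraint, given a subroutine for it.

## 5. A simpler algorithm

If a constant factor is acceptable, one sample can supply both the clients and the candidates. This is the generation step of Meyerson et al., now analyzed without their assumption.

Algorithm **PlainSample**

1. Draw a sample $S$ of $s=40m$ points.
2. Return an $\alpha$-approximate solution $K$ for the data set $S$.

For $z=1$, the algorithm of Guha et al. (2000) performs Step 2 in $\tilde O(mk)$ time with a constant $\alpha$.

**Theorem 3.** *On every data set, with probability at least $0.9$, PlainSample returns medians with $f(K)\le C\,\tau(m)$. Consequently, a sample of $O(m)$ points gives cost $O(\mathrm{BEST}(m))$.*

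**Proof:** We use the notation of Section 4.1. Let $K^*$ be optimal for $N$. Since $\mathrm{OPT}\le T$, we have $f^S(K^*)\le100T$ with probability at least $0.99$. Fact 2.2 then gives $f^S(K)\le CT$.

By Lemma 1, with probability at least $0.99$ every dense point has ten sample points within $2r$. As in Theorem 1, it follows that $d(y,K)\le\Delta$ for all $y\in Y$, where $\Delta$ is a fixed scale with $\Delta^z\le CmT$.

Call a cell $c$ *underfull* if $U_c$ contains fewer than $sw_c/2$ sample points. By the Chernoff bound, this has probability at most $e^{-sw_c/8}\le e^{-4mw_c}$. Let $v_D$ be the total mass of the underfull cells of scale $D$. By Lemmas 2 and 3 and Markov's inequality, with probability at least $0.99$,
$$\sum_{D\le\Delta}D^zv_D\le CT .$$

Assume these three events. If $d(x,K)>2\Delta$, then $d(x,K)\le d(x,Y)+\Delta$ implies $d(x,K)\le2d(x,Y)$. Such points contribute at most $2^zf(Y)\le2^zT$ to the cost. The other points contribute at most $\sum_{D\le\Delta}(6D)^zu_K(3D)$.

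Suppose that a cell $c$ of scale $D$ contains a point farther than $3D$ from $K$. Then all of $U_c$ is farther than $D$ from $K$. If $c$ is not underfull, then $\mu(c)\le w_c\le2|S\cap U_c|/s$. No point lies in more than two of the sets $U_c$, so
$$u_K(3D)\le v_D+4u^S_K(D),$$
where $u_K^S(D)$ is the fraction of $S$ farther than $D$ from $K$. Applying (1) to $S$ gives $f(K)\le C(T+f^S(K))\le CT$. □

## 6. Clustering particular data sets

To obtain a guarantee for a class of data sets, it now suffices to show that a sample *contains* a good solution. In this section $z=1$ and $0<\epsilon\le1$.

Let the optimal clusters have medians $c_i$, masses $p_i$ and average radii $r_i$, so that $\mathrm{OPT}=\sum_ip_ir_i$. Put $\xi_i=d(c_i,S_m)$. Moving each $c_i$ to its nearest sample point gives a solution of cost at most
$$\mathrm{OPT}+\sum_ip_i\xi_i. \tag{8}$$

**Theorem 4.** *If every $p_i\ge\beta/k$, then $\tau(m)\le(2+\epsilon)\mathrm{OPT}$ for some $m=O\big(\frac k\beta(\log k+\frac1\epsilon)\big)$.*

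**Proof:** Let $L=\lceil4/\epsilon\rceil+1$ and $m=\lceil\frac k\beta\max\{2L,8\ln4k\}\rceil$. By the Chernoff bound, every cluster receives at least $L$ sample points with probability at least $3/4$. Condition on any such counts.

Markov's inequality gives $\Pr[\xi_i>tr_i]\le t^{-L}$ for $t\ge1$, so $\mathbf E(\xi_i-r_i)_+\le r_i/(L-1)\le\epsilon r_i/4$. With conditional probability at least $3/4$, the quantity (8) is therefore at most $(2+\epsilon)\mathrm{OPT}$. Finally, $(3/4)^2>1/2$. □

In a graph, optimal clusters can be very small. However, a distant cluster must be joined to the rest by a long path, and a sample is likely to meet that path. Goldreich and Ron (2008) used a similar effect to estimate average distances.

**Theorem 5.** *Let $N$ be the vertex set of a connected unweighted graph with the shortest-path metric, and let $k\le n/2$. Then $\tau(m)\le(2+2\epsilon)\mathrm{OPT}$ for $m=\lceil4\sqrt{nk}/\epsilon\rceil$. Moreover, $\tau(m)\le\mathrm{OPT}+2n/m$ for every $m$.*

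**Proof:** A ball of radius $t$ is either the whole graph or has more than $t$ vertices. Hence $\Pr[\xi_i>t]\le e^{-mt/n}$ and $\mathbf E\xi_i\le n/m$. The second claim follows from (8) and Markov's inequality.

For $t\ge(1+\epsilon)r_i$ we also have $b(c_i,t)\ge\epsilon p_i/2$, so $\Pr[\xi_i>t]\le e^{-m\epsilon p_i/2}$. Take the geometric mean of the two tail bounds and integrate:
$$\mathbf E\sum_ip_i\big(\xi_i-(1+\epsilon)r_i\big)_+\le\frac{2n}m\sum_ip_ie^{-m\epsilon p_i/4}\le\frac{3nk}{\epsilon m^2}\le\frac{\epsilon}{4}.$$
Since $\mathrm{OPT}\ge(n-k)/n\ge1/2$, the sum is at most $\epsilon\,\mathrm{OPT}$ with probability at least $1/2$. Now apply (8). □

With a distance oracle, PlainSample therefore gives a constant-factor approximation on every such graph in $\tilde O(k\sqrt{nk})$ time. Generate-and-Select with exhaustive search gives ratio $2+\epsilon$ from $O(\sqrt{nk}/\epsilon^3)$ vertices. The same algorithm gives ratio $1+\epsilon$ from $O(n/(\epsilon^3\mathrm{OPT}))$ vertices.

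## 7. Lower bounds

Again let $z=1$. We first show that the overhead in Theorem 2 is necessary.

**Theorem 6.** *Let $m\ge8$, let $\epsilon\le1/2$ be rational, and let $\delta\le1/8$. Suppose that, on every data set with $k=2$, an algorithm inspects at most $s$ points and achieves cost $(1+\epsilon)\mathrm{BEST}(m)$ with probability at least $1-\delta$. Then*
$$s\ge\frac m{16\epsilon^2}\ln\frac1{4\delta}.$$

**Proof:** Let $p=2/m$. On the real line, put mass $1-2p$ at $0$. Put masses $p(1+\epsilon)$ and $p(1-\epsilon)$ at the locations $2$ and $3$, in either order. This defines two data sets. In each, the optimum uses $0$ and the heavier of $2$ and $3$, and costs $p(1-\epsilon)$. Every other choice of locations costs at least $p(1+\epsilon)$.

With probability at least $1-2^{-8}-e^{-2}>2/3$, a set of $m$ random points meets both optimal locations. If only these two appear, a competitor returns one point from each. If all three appear, their distances identify them, and the competitor knows which is heavier. Hence $\mathrm{BEST}(m)=\mathrm{OPT}$.

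The given algorithm therefore yields a test that distinguishes the two data sets from the locations of $s$ random points. As $n\to\infty$, these become independent draws. The Kullback–Leibler divergence per draw is
$$2p\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{16\epsilon^2}m .$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-16s\epsilon^2/m}$. This must be at most $2\delta$. □

Next we show that the bound for graphs is tight.

**Theorem 7.** *For integers $\gamma\ge1$ and $2\le k\le n/(34\gamma)^2$, there is an unweighted tree on $n$ vertices with $\mathrm{BEST}(m)>\gamma\,\mathrm{OPT}$ whenever $m\le\sqrt{nk}/(136\gamma)$.*

**Proof:** Let $L=\lfloor\sqrt{n/k}\rfloor$. Attach $k-1$ branches to a root. Each branch is a path of $L$ vertices with $33\gamma L$ leaves at its far end. All remaining vertices are leaves of the root. Placing medians at the root and at the far ends gives total distance at most $n+kL^2\le2n$.

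Any algorithm inspects a given branch with probability at most $34\gamma Lm/n\le1/4$. With probability at least $1/2$, it therefore misses at least $(k-1)/2\ge k/4$ branches. Their leaves alone have total distance at least $(k/4)\cdot33\gamma L^2>2\gamma n$. □

The ratio 2 in Theorems 4 and 5 cannot be improved with $o(n)$ inspected points. On a star with $k=1$, such an algorithm almost always misses the center, and every leaf has ratio $2-o(1)$.

Finally, suppose that we count distance queries instead of points. A competitor making $q\ge k$ queries inspects at most $3q$ points, so PlainSample matches it to within a constant factor using $\tilde O(qk)$ queries.

The factor $k$ is unavoidable. Take any metric with minimum distance 1, round the distances up to integers, and add $(i+j)/(4n)$ to the distance between the $i$th and $j$th points, for $i\ne j$. The result is a metric within a factor of 3 of the original. A competitor designed for it can identify every point from the fractional parts of $n$ distances, and can then output the optimum. An algorithm that matches all such competitors is thus a constant-factor approximation for all metrics, and the $\Omega(nk)$ bound of Mettu and Plaxton (2002) applies to it.
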